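# Error Bounds under P-Properties for a Merit Function of the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** J.-S. Chen showed that his Jordan-product merit function $f$ for the second-order cone complementarity problem satisfies the global error bound $\tau\|\zeta-\zeta^*\|^2\le f(\zeta)^{1/2}$ when the mapping is strongly monotone, and asked whether P-properties suffice. We prove this bound on every product of second-order cones for locally Lipschitz mappings that have the uniform Jordan P-property and satisfy a weak form of monotonicity. These hypotheses are strictly weaker than the uniform Cartesian P-property of a locally Lipschitz mapping. Under the same hypotheses on any symmetric cone, the optimal power of the distance near the solution is $\min\{3,R\}$, where $R$ is the largest rank of an irreducible factor. For one second-order cone of dimension at least three and a smooth mapping with the uniform Jordan P-property, we obtain an exact criterion: the bound holds for all translates of the mapping if and only if the monotonicity inequality holds whenever the increment of the argument or of the value lies on the boundary of the cone.

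## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a product of second-order cones $\mathcal K^{m}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\}$. Given $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ with
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.\tag{1}$$
One way to solve (1) is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Building on [4, 17], Chen [2] introduced
$$f(\zeta)=\frac\alpha2\|(\zeta\circ F(\zeta))_+\|^2+\frac12\|\phi_{\rm FB}(\zeta,F(\zeta))\|^2,\qquad\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y.\tag{2}$$
Here $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$ on each block, and $(\cdot)_+$ is the projection onto $\mathcal K$. We fix $\alpha>0$. Under the standing assumption that $F$ is smooth, he proved [2, Prop. 4.1] that if $F$ is strongly monotone and $\zeta^*$ solves (1), then for some $\tau>0$,
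$$\tau\|\zeta-\zeta^*\|^2\le f(\zeta)^{1/2}\qquad\text{for all }\zeta.\tag{3}$$
He asked whether the hypothesis can be weakened along the following chain of Tao and Gowda [16]:
$$\text{strongly monotone}\Rightarrow\text{uniform Jordan P}\Rightarrow\text{uniform P}\Rightarrow\text{P}.$$

Later error bounds for this and related merit functions assume the uniform $P^*$-property [3, 11], the uniform Cartesian P-property [5], or the uniform-trace-P property [10]. These conditions bound a *diagonal* entry of $(\zeta-\zeta^*)\circ(F(\zeta)-F(\zeta^*))$, relative to a Jordan frame, below by a multiple of $\|\zeta-\zeta^*\|^2$. The uniform Jordan P-property controls only the largest eigenvalue of this product, and it does not force uniqueness of solutions [8, 9]. Bounds under $R_0$-type conditions are studied in [12], and local Lipschitzian bounds in [19].

This paper gives the following answers to Chen's question about (3).

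* For locally Lipschitz $F$, the uniform Jordan P-property and a condition (M), weaker than monotonicity, imply (3) for any number of blocks (Proposition 4.1). Both hypotheses then follow from strong monotonicity or from the uniform Cartesian P-property.
* On a symmetric cone with an irreducible factor of rank at least three, the same hypotheses give the third power of the distance near $\zeta^*$, however large the rank. The powers are optimal on every symmetric cone (Proposition 4.4). For general linear matrix inequalities, by contrast, the power can grow exponentially with the matrix size [15].
* On $\mathcal K^n$ with $n\ge3$, we characterize the smooth mappings with the uniform Jordan P-property all of whose translates satisfy (3) (Proposition 4.2).
* For smooth monotone $F$, the P-property of the Jacobian at $\zeta^*$ gives a global bound with the same power near $\zeta^*$ and the first power at infinity (Proposition 4.3). The uniform P-property of a monotone $F$ does not imply (3) (Example 4.2).

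On nonpolyhedral cones our class contains affine problems with no Lipschitzian local error bound, so criteria for such bounds cannot yield these results. The starting idea is due to Gowda, Song, Sznajder and Tao [8, 9]: monotonicity makes the cross terms of two solutions commute, and the P-property then gives uniqueness. Lemma 3.2 is a quantitative, rank-dependent form of that observation.

Throughout, smooth means continuously differentiable. The letter $C$ denotes positive constants that may depend on the fixed data, including the solution, but not on the variable point.

## 2 Preliminaries

Let $V$ be a Euclidean Jordan algebra with unit $e$, cone of squares $\mathcal K$, and an inner product satisfying $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$; see [7]. Both (1) and (2) make sense for $F:V\to V$. Put
$$k=\min\{3,\ \text{largest rank of a simple ideal of }V\}.$$
Up to isomorphism, $k=1$ means that $\mathcal K$ is an orthant, and $k\le2$ means that it is a product of second-order cones.

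Write $L_xy=x\circ y$. The operator $L_x$ is positive semidefinite for $x\in\mathcal K$. We say that $x$ and $y$ *commute* if $L_xL_y=L_yL_x$. For $\mathcal K^n$ this means that $x_2$ and $y_2$ are linearly dependent. We shall use the bilinear map
$$\beta(x,y)=(x\circ y,\ L_xL_y-L_yL_x),$$
with any fixed norm on its range. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Such a pair has a common Jordan frame and satisfies $\beta(x,y)=0$ [9].

The mapping $F$ has the *uniform Jordan P-property* if, for some $\rho>0$ and all $\zeta,\xi$,
$$\lambda_{\max}\big((\zeta-\xi)\circ(F(\zeta)-F(\xi))\big)\ge\rho\|\zeta-\xi\|^2.\tag{4}$$
It has the *uniform P-property* if (4) holds whenever the two increments commute. A linear map $M$ has the *Jordan P-property* if $u\circ Mu\notin-\mathcal K$ for all $u\ne0$. By compactness, this is equivalent to (4) and is stable under small perturbations of $M$. The map $M$ has the *P-property* if $u\circ Mu\notin-\mathcal K$ for every $u\neq0$ that commutes with $Mu$.

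**Definition 2.1.** Let $\zeta^*$ solve (1), and write $\Delta\zeta=\zeta-\zeta^*$ and $\Delta F=F(\zeta)-F(\zeta^*)$. Condition (M) holds at $\zeta^*$ if $\zeta^*$ and $F(\zeta^*)$ have a common Jordan frame $\{c_i\}$ with the following property. For each bounded set $B$ there is $\kappa\ge0$ such that
$$\langle\Delta\zeta,\Delta F\rangle\ge-\kappa\max\{0,m(\zeta)\}\quad(\zeta\in B),\qquad\text{where }m(\zeta)=\max_i\langle\Delta\zeta\circ\Delta F,c_i\rangle.$$

Monotone mappings satisfy (M) with $\kappa=0$. A locally Lipschitz mapping also satisfies (M) if
$$m(\zeta)\ge\rho'\|\Delta\zeta\|^2\quad\text{for all }\zeta\text{ and some }\rho'>0,\tag{5}$$
since $|\langle\Delta\zeta,\Delta F\rangle|\le C\|\Delta\zeta\|^2$ on bounded sets. Inequality (5) is the uniform $P^*$ inequality in the frame $\{c_i\}$. The uniform Cartesian P-property requires $\max_j\langle\zeta_j-\xi_j,F_j(\zeta)-F_j(\xi)\rangle\ge\rho\|\zeta-\xi\|^2$, where $j$ runs over the blocks. It implies both (4) and (5), because the inner product on a block is the sum of the diagonal entries of the Jordan product on that block.

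**Lemma 2.1.** *For $a,b\in V$ let $r(a,b)=a-(a-b)_+$. Then $(a-r(a,b),\,b-r(a,b))$ is complementary, and*
$$\tfrac12\|r(a,b)\|\le\|\phi_{\rm FB}(a,b)\|\le4\|r(a,b)\|.$$

**Proof.** The pair equals $((a-b)_+,(b-a)_+)$. The inequalities are due to Bi, Pan and Chen [1]. ∎

The map $r$ is Lipschitz and vanishes on complementary pairs. Consequently, on bounded sets,
$$f(\zeta)\le C\eta^2\quad\text{if }(\zeta,F(\zeta))\text{ is within }\eta\text{ of a complementary pair}.\tag{6}$$

The next lemma is the usual argument for bounded level sets; compare [3].

**Lemma 2.2.** *If $F$ satisfies (4), then $\|\zeta\|^2\le C\big(\|(\zeta\circ F(\zeta))_+\|+\|\zeta\|\big)$. In particular, $\|\zeta\|^2\le Cf(\zeta)^{1/2}$ for large $\|\zeta\|$.*

**Proof.** Take $\xi=0$ in (4), and use the subadditivity of $\lambda_{\max}$ and the inequality $\lambda_{\max}(z)\le C\|z_+\|$. ∎

## 3 The merit function near a solution

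We first measure how nearly two almost orthogonal elements of $\mathcal K$ annihilate each other.

**Lemma 3.1.** *Let $a,b\in\mathcal K$, let $c$ be an idempotent, and put $V_0(c)=\{z:z\circ c=0\}$. Then*
$$\operatorname{dist}(a,V_0(c))^2\le C\|a\|\langle a,c\rangle,\qquad\|\beta(a,b)\|^2\le C\|a\|\|b\|\langle a,b\rangle,$$
*where $C$ depends only on $V$.*

**Proof.** Since $L_a$ is positive semidefinite,
$$\|a\circ c\|^2\le\|L_a\|\langle L_ac,c\rangle=\|L_a\|\langle a,c\rangle.$$
In the orthogonal Peirce decomposition $a=a_1+a_{1/2}+a_0$ relative to $c$, we have $a\circ c=a_1+\frac12a_{1/2}$. Hence $\|a-a_0\|\le2\|a\circ c\|$, which proves the first inequality.

The operator $L_{a_0}$ preserves the Peirce spaces of $c$, so $\beta(a_0,c)=0$. Thus $\|\beta(a,c)\|^2\le C\|a\|\langle a,c\rangle$. Now take a spectral decomposition $b=\sum\mu_ic_i$ and use $\mu_i^2\langle a,c_i\rangle\le C\|b\|\langle a,b\rangle$. ∎

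The rank enters through the following estimate.

**Lemma 3.2.** *Fix a complementary pair $(x^*,y^*)$. For complementary pairs $(x,y)$ in a bounded set, put*
$$u=x-x^*,\quad v=y-y^*,\quad D=\|u\|+\|v\|,\quad\varepsilon=-\langle u,v\rangle=\langle x,y^*\rangle+\langle x^*,y\rangle\ge0.$$
*Then $\|\beta(u,v)\|^2\le C\varepsilon D^{3-k}$.*

**Proof.** The map $\beta$ splits over the simple ideals, each ideal contributes a nonnegative amount to $\varepsilon$, and $D$ is bounded. So we may assume that $V$ is simple. Since $\beta(u,v)=-\beta(x,y^*)-\beta(x^*,y)$, Lemma 3.1 gives
$$\|\beta(u,v)\|^2\le C\big(\|x\|\|y^*\|+\|x^*\|\|y\|\big)\varepsilon.\tag{7}$$

*Case 1: rank at least three.* The claim follows from (7).

*Case 2: rank two.* If $x^*=0$, then $\|x\|\le D$ and (7) gives the claim. The case $y^*=0$ is symmetric. Otherwise $x^*=\lambda c_1$ and $y^*=\mu c_2$ for a Jordan frame $\{c_1,c_2\}$ and $\lambda,\mu>0$. Here $V_0(c_2)=\mathbb Rc_1$ and $V_0(c_1)=\mathbb Rc_2$. Let $u'$ and $v'$ be the orthogonal projections of $u$ onto $\mathbb Rc_1$ and of $v$ onto $\mathbb Rc_2$. Lemma 3.1, applied to $x$ and $y$, gives $\|u-u'\|+\|v-v'\|\le C\sqrt\varepsilon$. Since $\beta(u',v')=0$,
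$$\|\beta(u,v)\|=\|\beta(u-u',v)+\beta(u',v-v')\|\le CD\sqrt\varepsilon.$$
This suffices because $D$ is bounded.

*Case 3: rank one.* Here $\|\beta(u,v)\|\le C\varepsilon$ and $\varepsilon\le D^2$. ∎

Given a solution $\zeta^*$ and a point $\zeta$, we use from now on the notation
$$d=\|\Delta\zeta\|,\quad r=r(\zeta,F(\zeta)),\quad(x,y)=(\zeta-r,F(\zeta)-r),\quad(x^*,y^*)=(\zeta^*,F(\zeta^*)),$$
with $u,v,D,\varepsilon$ as in Lemma 3.2. Thus $u=\Delta\zeta-r$ and $v=\Delta F-r$.

**Lemma 3.3.** *Let $F$ be Lipschitz near a solution $\zeta^*$. Suppose that, for $\zeta$ near $\zeta^*$,*

(i) *$d^2\le C\|\beta(\Delta\zeta,\Delta F)\|$;*

(ii) *$\varepsilon\le Cd\|r\|$ whenever $\|r\|\le d$.*

*Then $d^k\le Cf(\zeta)^{1/2}$ near $\zeta^*$. Moreover, (4) implies* (i), *and* (M) *implies* (ii).

**Proof.** By Lemma 2.1 it suffices to show $d^k\le C\|r\|$, and for this we may assume $\|r\|\le d\le1$. Then $D\le Cd$, and bilinearity gives
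$$\|\beta(\Delta\zeta,\Delta F)-\beta(u,v)\|+|\langle\Delta\zeta,\Delta F\rangle+\varepsilon|\le Cd\|r\|.\tag{8}$$
By (i), (ii) and Lemma 3.2,
$$d^2\le C\big(\|r\|d^{4-k}\big)^{1/2}+Cd\|r\|.$$
One of the two terms is at least $d^2/2$. Hence $d^k\le C\|r\|$ or $d\le C\|r\|$, and either suffices.

Clearly (4) implies (i). For the frame in (M), the elements $x^*\circ c_i$ and $y^*\circ c_i$ are nonnegative multiples of $c_i$. Therefore
$$\langle u\circ v,c_i\rangle=-\langle x,y^*\circ c_i\rangle-\langle y,x^*\circ c_i\rangle\le0.\tag{9}$$
With (8), this gives
$$m(\zeta)\le Cd\|r\|\qquad\text{when }\|r\|\le d.\tag{10}$$
Then (M) and (8) yield $\varepsilon\le\kappa\max\{0,m(\zeta)\}+Cd\|r\|\le Cd\|r\|$. ∎

## 4 Global error bounds

**Proposition 4.1.** *Let $F:V\to V$ be locally Lipschitz and have the uniform Jordan P-property. Let $\zeta^*$ be a solution at which* (M) *holds, as it does when $F$ is monotone. Then there is $\tau>0$ such that*
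$$f(\zeta)^{1/2}\ge\begin{cases}\tau\|\zeta-\zeta^*\|^k&\text{if }\|\zeta-\zeta^*\|\le1,\\ \tau\|\zeta-\zeta^*\|^2&\text{if }\|\zeta-\zeta^*\|\ge1.\end{cases}$$
*In particular, (3) holds on every product of second-order cones.*

**Proof.** Let $\zeta$ be any solution. Then $r=0$, so (9) gives $m(\zeta)\le0$, and (M) gives $\varepsilon=0$. By Lemma 3.2 we have $\Delta\zeta\circ\Delta F=0$, and (4) forces $\zeta=\zeta^*$. Thus the continuous function $f$ has a positive minimum on every compact set that omits $\zeta^*$. Lemma 3.3 gives the estimate near $\zeta^*$, and Lemma 2.2 gives it outside a large ball. ∎

For a single cone, the setting in which [2] is written, we can determine exactly how much monotonicity is needed. Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and put $J=\operatorname{diag}(1,-I)$ and $Q(u)=\langle u,Ju\rangle$. Note that $u\circ Ju=Q(u)e$. Call $u$ *null* if $Q(u)=0$, that is, if $u\in\pm\operatorname{bd}\mathcal K$.

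For $0\ne x\in\operatorname{bd}\mathcal K$ put $W_x=\{x,Jx\}^\perp$ and $T_x=(Jx)^\perp=\mathbb Rx\oplus W_x$. Since $J=-I$ on $W_x$, we have $Q\le0$ on $T_x$, with equality only on $\mathbb Rx$. The sign conditions in the next lemma occur in Yang and Yuan's characterization of global unique solvability for linear problems [18].

**Lemma 4.1.** *Let $M$ have the Jordan P-property on $\mathcal K^n$, $n\ge3$, and suppose that $\langle u,Mu\rangle\ge0$ whenever $u$ or $Mu$ is null. Then $\det M>0$. Moreover, for $0\ne x\in\operatorname{bd}\mathcal K$ and $s>0$, the orthogonal compression $M_{x,s}$ of $M-sJ$ to $T_x$ has positive determinant.*

**Proof.** If $Mu=-tu$ with $t\ge0$, then $u\circ Mu\in-\mathcal K$, so $u=0$. Hence $\det M>0$. Since $\det(-J)<0$, there are $\sigma>0$ and $p\ne0$ with $Mp=\sigma Jp$. The Jordan P-property also gives
$$Mu=sJu,\quad s>0,\quad u\ne0\quad\Longrightarrow\quad Q(u)>0.\tag{11}$$
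In particular, $Q(p)>0$.

We use Finsler's lemma in the following form (see [13]). If a quadratic form $q_1$ is nonnegative on the zero set of an indefinite quadratic form $q_2$, then $q_1\ge\lambda q_2$ for some real $\lambda$. It provides $\lambda,\mu\in\mathbb R$ with
$$\langle u,Mu\rangle\ge\lambda Q(u),\qquad\langle u,Mu\rangle\ge\mu Q(Mu)\qquad\text{for all }u.\tag{12}$$
Taking $u=p$ gives $\lambda\le\sigma$ and $\mu\sigma\le1$.

Suppose that $M_{x,s}$ is singular. Then $Mu=sJu+\theta Jx$ for some $0\ne u\in T_x$ and $\theta\in\mathbb R$. If $u\in\mathbb Rx$, then $u\circ Mu=0$, which is impossible. So $Q(u)<0$. Substituting $\langle u,Mu\rangle=sQ(u)$ and $Q(Mu)=s^2Q(u)$ in (12), we find $s\le\lambda$ and $\mu s\ge1$. Hence $\mu>0$ and
$$\sigma\le1/\mu\le s\le\lambda\le\sigma.$$
All these numbers are therefore equal. By (12), the matrix $B=M-\sigma J$ has positive semidefinite symmetric part, so $Bp=0$ implies $B^Tp=0$. Thus $0=\langle p,Bu\rangle=\theta\langle p,Jx\rangle$. Since $Q(p)>0$, we have $p\notin T_x$, and so $\theta=0$. This contradicts (11).

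The set of pairs $(x,s)$ is connected because $n\ge3$, so $\det M_{x,s}$ has constant sign. We claim that $\langle x,Mx\rangle>0$ for some $x\in\operatorname{bd}\mathcal K$. Otherwise the form $\langle u,Mu\rangle$ vanishes on all null vectors and is a multiple of $Q$. Evaluation at $p$ shows that it equals $\sigma Q$. Choose $u\ne0$ with $u_1=(Mu)_1=0$. Then $u\circ Mu=\sigma Q(u)e\in-\mathcal K$, a contradiction.

For such an $x$, the polynomial $s\mapsto\det M_{x,s}$ has leading term $s^{n-2}\langle x,Mx\rangle/\|x\|^2$. The sign is therefore positive. ∎

A *translate* of $F$ is a mapping $\zeta\mapsto F(\zeta+a)+b$ with $a,b\in\mathbb R^n$. Strong monotonicity passes to translates, so Chen's hypothesis yields statement (a) below.

**Proposition 4.2.** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $F$ be smooth and have the uniform Jordan P-property. The following are equivalent.*

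(a) *For every translate of $F$, problem (1) has a solution and (3) holds, with $\tau$ depending on the translate.*

(b) *For every translate of $F$, problem (1) has at most one solution.*

(c) *$\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge0$ whenever $\zeta-\xi$ or $F(\zeta)-F(\xi)$ is null.*

**Proof.** Clearly (a) implies (b).

Suppose that (c) fails for $u=\zeta-\xi$ and $v=F(\zeta)-F(\xi)$. After exchanging $\zeta$ and $\xi$ if necessary, one of $u,v$ lies in $\operatorname{bd}\mathcal K\setminus\{0\}$. If $u$ does, then
$$Q(sJu-v)=-2s\langle u,v\rangle+Q(v),$$
so $sJu-v\in\mathcal K$ for large $s$. The pairs $(u,sJu)$ and $(0,sJu-v)$ are then complementary and differ by $(u,v)$. If $v$ does, use $(sJv,v)$ and $(sJv-u,0)$ instead. In either case a translate of the graph of $F$ contains both pairs, and (b) fails.

Now assume (c). The hypotheses are invariant under translation, so it suffices to prove (a) for $F$ itself.

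*Step 1: Jacobians.* By (4), $\|\zeta-\xi\|\le C\|F(\zeta)-F(\xi)\|$, and every Jacobian of $F$ has the Jordan P-property. The range of $F$ is thus open and closed, and $F$ is a diffeomorphism of $\mathbb R^n$ with Lipschitz inverse. Differentiating $F$ and $F^{-1}$ along null lines, we see from (c) that Lemma 4.1 applies to every Jacobian.

Consider Robinson's normal map [14],
$$N(z)=F(z_+)+z-z_+.$$
Its zeros correspond to the solutions through $\zeta=z_+$ and $z=\zeta-F(\zeta)$. It is locally Lipschitz, and it is smooth off $Z=\{z:Q(z)=0\}$. Let $M=F'(z_+)$. Then $N'(z)=M$ on $\operatorname{int}\mathcal K$ and $N'(z)=I$ on $-\operatorname{int}\mathcal K$.

If $Q(z)<0$, then $z=x-sJx$ with $x=z_+$ and $s>0$. The derivative of the projection at $z$ has eigenvalues $1$, $0$ and $(1+s)^{-1}$ on $\mathbb Rx$, $\mathbb RJx$ and $W_x$, respectively. Hence
$$N'(z)x=Mx,\qquad N'(z)Jx=Jx,\qquad N'(z)w=\frac{(M-sJ)w}{1+s}\quad(w\in W_x),$$
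and $\det N'(z)=(1+s)^{2-n}\det M_{x,s}$. By Lemma 4.1, $\det N'>0$ everywhere off $Z$.

*Step 2: the local bound.* Let $\zeta^*$ be any solution and put $z^*=\zeta^*-F(\zeta^*)$. We show that $d^2\le Cf(\zeta)^{1/2}$ near $\zeta^*$.

Suppose first that $z^*\notin Z$. Then $N$ is a local diffeomorphism at $z^*$. For $z=\zeta-F(\zeta)$ we have $z_+=\zeta-r$ and $N(z)=F(\zeta-r)-F(\zeta)+r$. Therefore
$$d\le\|r\|+\|z-z^*\|\le\|r\|+C\|N(z)\|\le C\|r\|.$$

If $z^*\in Z$, then $x^*=0$ or $y^*=0$, and it suffices to verify (ii) of Lemma 3.3. Let $\zeta$ be near $\zeta^*$ with $\|r\|\le d$. There are three cases.

* If $x^*=y^*=0$, then $\varepsilon=0$.
* If $x^*=0\ne y^*$, then $y\ne0$, so $x$ is null. Applying (c) to $x$ and $0$ gives
$$\varepsilon=\langle x,y^*\rangle\le\langle x,F(x)\rangle=\langle x,F(x)-y\rangle\le Cd\|r\|.$$
* If $y^*=0\ne x^*$, then $x\ne0$, so $y$ is null. The point $x'=F^{-1}(y)$ satisfies $\|x'-x\|\le C\|r\|$. Applying (c) to $x'$ and $x^*$ gives
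$$\varepsilon=\langle x^*,y\rangle\le\langle x',y\rangle=\langle x'-x,y\rangle\le Cd\|r\|.$$

The local bound follows. In particular, every zero of $N$ is isolated.

*Step 3: existence and uniqueness.* Put $F_t(\zeta)=(1-t)F(\zeta)+t\zeta$ for $0\le t\le1$. Every solution of (1) for $F_t$ satisfies $\zeta\circ F(\zeta)\in-\mathcal K$; for $t=1$ the only solution is $0$. By Lemma 2.2 these solutions are uniformly bounded, and hence so are the zeros of the corresponding normal maps. The normal map of $F_1$ is the identity. Thus $N$ has Brouwer degree one at $0$ on a large ball. It has finitely many zeros, and their local degrees sum to one.

Let $U$ be a small ball around a zero $z^*$, with no other zero in its closure. The set $N(Z)$ has measure zero, and $N$ is a local diffeomorphism at points arbitrarily close to $z^*$. So there are points $w\in N(U)\setminus N(Z)$ arbitrarily close to $0$. All preimages of such a point have positive Jacobian determinant, whence
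$$\deg(N,U,0)=\deg(N,U,w)\ge1.$$
It follows that $N$ has exactly one zero. Step 2, Lemma 2.2 and compactness now give (3), as in Proposition 4.1. ∎

For affine mappings, the Jordan P-property is itself necessary.

**Corollary 4.1.** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $M$ be any matrix. The problem with $F(\zeta)=M\zeta+q$ is solvable and satisfies (3) for every $q$ if and only if $M$ has the Jordan P-property and $\langle u,Mu\rangle\ge0$ whenever $u$ or $Mu$ is null.*

**Proof.** Suppose that $u\ne0$ and $u\circ Mu\in-\mathcal K$. For $q=0$ we have $f(tu)=O(t^2)$ as $t\to\infty$, so (3) fails. The rest follows from Proposition 4.2. ∎

The weakest property in the chain also gives a bound when it is imposed on the Jacobian.

**Proposition 4.3.** *Let $F:V\to V$ be smooth and monotone, let $\zeta^*$ solve (1), and suppose that $F'(\zeta^*)$ has the P-property. Then, for some $\tau>0$,*
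$$\tau\min\{\|\zeta-\zeta^*\|^k,\|\zeta-\zeta^*\|\}\le f(\zeta)^{1/2}\qquad\text{for all }\zeta.$$

**Proof.** The P-property gives $\beta(u,F'(\zeta^*)u)\ne0$ for $u\ne0$. By compactness and differentiability, condition (i) of Lemma 3.3 holds. Monotonicity gives (ii). Hence the bound holds near $\zeta^*$, and $\zeta^*$ is an isolated solution.

The solution set of a continuous monotone problem is convex, and if it is nonempty and bounded, the problem is strictly feasible [6, Thms. 2.3.5 and 2.4.4]. So $\zeta^*$ is the only solution, and there is $\hat\zeta$ with $\hat\zeta,F(\hat\zeta)\in\operatorname{int}\mathcal K$. For some $\delta>0$, monotonicity then gives
$$\delta\|x\|\le\langle F(\hat\zeta),x\rangle+\langle\hat\zeta,y\rangle\le\langle\zeta,F(\zeta)\rangle+C(1+\|r\|).$$
Since $\langle\zeta,F(\zeta)\rangle\le\|e\|\,\|(\zeta\circ F(\zeta))_+\|$, we obtain $\|\zeta\|\le C(1+f(\zeta)^{1/2})$. This proves the bound for large $\|\zeta\|$, and compactness covers the remaining points. ∎

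We turn to optimality. For nonzero orthogonal $a,b\in V$, let $\Pi_a$ be the orthogonal projection onto $a^\perp$, and put
$$S_{a,b}z=\frac{\langle a,z\rangle b-\langle b,z\rangle a}{\|a\|^2}.$$
The map $S_{a,b}$ is skew-symmetric and sends $a$ to $b$. If $M$ is the sum of $\Pi_a$ and a skew-symmetric map, then $M$ is monotone and $\langle u,Mu\rangle>0$ for $u\notin\mathbb Ra$. Such an $M$ therefore has the Jordan P-property as soon as $a\circ Ma\notin-\mathcal K$.

**Proposition 4.4.** *On every $V$ there is a monotone affine $F$ with the uniform Jordan P-property, a solution $\zeta^*$, and points $\zeta_t$ such that*
$$\|\zeta_t-\zeta^*\|\asymp t,\qquad f(\zeta_t)^{1/2}=O(t^k)\qquad(t\downarrow0).$$
*Both powers in Proposition 4.1 are optimal. In particular, its hypotheses guarantee (3) exactly when $\mathcal K$ is a product of second-order cones.*

**Proof.** For $k=1$, take $F(\zeta)=\zeta$ and $\zeta_t=te$. For $k=2,3$, the classification in [7] shows that $V$ contains a copy of the algebra of real symmetric $k\times k$ matrices. In this copy, the elements $E_{ii}=e_ie_i^T$ and $E_{ij}=e_ie_j^T+e_je_i^T$ $(i<j)$ are mutually orthogonal. Write $[w]=ww^T$.

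For $k=2$, take
$$M=\Pi_{E_{11}}+S_{E_{11},E_{12}},\qquad F(\zeta)=M\zeta+E_{22},\qquad\zeta^*=0.$$
Here $E_{11}\circ ME_{11}=\frac12E_{12}\notin-\mathcal K$. For $\zeta_t=tE_{11}$ we have $F(\zeta_t)=E_{22}+tE_{12}$. Thus $(\zeta_t,F(\zeta_t))$ is within $O(t^2)$ of the complementary pair $(t[(1,-t)],[(t,1)])$, and (6) applies.

For $k=3$, take
$$M=\Pi_{E_{12}}+S_{E_{12},E_{23}}-S_{E_{22},E_{13}},\qquad F(\zeta)=M(\zeta-E_{11})+E_{33},\qquad\zeta^*=E_{11}.$$
Here $E_{12}\circ ME_{12}=\frac12E_{13}\notin-\mathcal K$. For $\zeta_t=[(1,t,0)]=E_{11}+tE_{12}+t^2E_{22}$ we have
$$F(\zeta_t)=E_{33}+tE_{23}+t^2(E_{22}-E_{13})=[(-t^2,t,1)]+O(t^3).$$
The vectors $(1,t,0)$ and $(-t^2,t,1)$ are orthogonal, so (6) applies again.

Finally, $f(\zeta)^{1/2}=O(\|\zeta\|^2)$ at infinity for every affine $F$. ∎

For locally Lipschitz $F$, inequalities (5) and (10) together imply $d\le Cf^{1/2}$ near the solution. So the examples with $k\ge2$ satisfy neither (5) nor the uniform Cartesian P-property.

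The example with $k=2$ also shows why the Jordan product in (2) matters. Along $\zeta_t$ we have $\langle\zeta_t,F(\zeta_t)\rangle=0$, while $\|\phi_{\rm FB}\|=O(t)$ as $t\to\infty$. Thus (3) fails if the first term of (2) is replaced by a penalty on $\langle\zeta,F(\zeta)\rangle$, as in the Yamashita–Fukushima function studied in [4].

**Example 4.1.** Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $\eta>0$ be small.

(a) For the matrix $M$ of the case $k=2$ above, $M-\eta I$ has the Jordan P-property but violates (c) of Proposition 4.2 at the null vector $E_{11}$. So the uniform Jordan P-property alone does not imply (3).

(b) Let $h=(0,1,0,\dots,0)$ and $M=\Pi_e+S_{e,h}$. The form $\langle u,Mu\rangle$ vanishes only on $\mathbb Re$, neither $e$ nor $Me=h$ is null, and $e\circ h\notin-\mathcal K$. By compactness, $M-\eta I$ satisfies the conditions of Corollary 4.1, although it is not monotone.

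**Example 4.2.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, let $\mathcal K=\mathcal K^3$, and put
$$F(t,z)=\big(t-1,\ (1+i)|z|^2z\big).$$
The derivative of $g(z)=|z|^2z$ is $h\mapsto2|z|^2h+z^2\bar h$. Integrating along a segment shows that, for $z\ne z'$,
$$\frac{g(z)-g(z')}{z-z'}=2A+B\qquad\text{with }A>0,\ |B|\le A.$$
After multiplication by $1+i$, this quotient has argument in $[\pi/12,5\pi/12]$. Hence $F$ is monotone, and the increments of the argument and of the value commute only when $z=z'$. In that case their product is $(t-t')^2e$, so $F$ has the uniform P-property. The point $e$ is a solution, and (6) gives $f(1,z)^{1/2}=O(|z|^3)$. Thus (3) fails.

## 5 Concluding Remarks

For locally Lipschitz mappings on products of second-order cones, Chen's bound (3) survives when strong monotonicity is replaced by the uniform Jordan P-property and condition (M). Examples 4.1 and 4.2 show that (M) cannot simply be omitted and that the word "Jordan" cannot be dropped.

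Unlike the proof in [2], ours uses local Lipschitz continuity, which follows from the smoothness assumed there. It concerns $f$ itself rather than the intermediate residual in [2, (20)], and it does not give an explicit $\tau$. The exact criterion of Proposition 4.2 is proved only for a single cone. We do not know a corresponding criterion for irreducible cones of higher rank.
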